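\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ghat}{\widehat{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Edge cliques in ER-perturbed random geometric graphs:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ER-perturbed random geometric graph is obtained from a random geometric
graph by deleting edges with probability $p$ and inserting non-edges with
probability $q$. The main theorem of Kahle, Tian and Wang (2018) asserts that,
for a roughly uniform doubling measure, at least logarithmic degrees and small
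enough $q$, every surviving geometric edge lies in a large clique and no
long-range edge does. Their proof uses Besicovitch coverings, a decomposition
into well-separated cliques, and Janson's inequalities.

We replace these tools by two short union bounds. The bound for long-range
edges comes from a single geometric series, and it uses nothing about the
underlying graph except its maximum degree.

The original statement also needs a correction. Let $s\ge 13\ln n/n$ be the
assumed lower bound on the mass of a ball of half the connection radius. We
prove the whole theorem, with explicit constants independent of $p$, for
constant $p$ with $(1-p)^2sn\ge(1+\eps)\ln n$. The bound for geometric edges
can fail if $1+\eps$ is replaced by $1-\eps$. The bound for long-range edges
holds without this condition if its constants may depend on $p$, and in
general they must. Under the same condition, clique filtering with a suitable
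threshold recovers the shortest-path metric within a factor of $2$, improving
on $3$.
\end{abstract}

\section{Introduction}

Two standard models of a random network place their edges in very different
ways. The Erd\H{o}s--R\'enyi graph $G(n,q)$ treats all pairs of vertices alike,
and for constant $q\in(0,1)$ its largest clique has logarithmic size
\cite{GM}. A random geometric graph joins random points that are close to each
other, so every small ball supplies a clique \cite{Penrose}.

Parthasarathy, Sivakoff, Tian and Wang \cite{PSTW} combined the two. They start
with a random geometric graph $G^*$, delete each edge with probability $p$,
insert each non-edge with probability $q$, and ask how to recover the metric of
$G^*$ from the resulting graph $\Ghat$. Kahle, Tian and Wang \cite{KTW}
approached this question through the \emph{edge clique number}, the size of a
largest clique through a given edge. Their main result, Theorem~3.10 of
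\cite{KTW}, bounds this number from below for ``good'' edges, which come from
$G^*$, and from above for ``bad'' edges, which are long-range
insertions.\footnote{Theorem numbers and comments on \cite{KTW} refer to its
arXiv version.}

The upper bound is the difficult half, because one clique can mix geometric and
inserted edges. The proof in \cite{KTW} applies the Besicovitch covering lemma
twice, to cover the vertices by boundedly many families of well-separated
cliques. It then treats the vertices near the edge and those away from it
separately, and estimates sums over the ways a clique can be distributed among
the pieces. The later paper \cite{KTW2}, on clique numbers in $\mathbb{R}^d$,
uses the same decomposition, and we know of no other proof. The deletion-only
model has also been studied by Bennett, Frieze and Pegden \cite{BFP}. For
cliques created by adding random edges to a dense graph, see \cite{BFKM}.

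\paragraph{Our work.}
We show that the upper bound needs no decomposition. It follows from two
observations about a set of $k+1$ vertices that spans $m$ non-edges of $G^*$.
\begin{itemize}
\item If the set contains the ends of a bad edge, then $m\ge k$.
\item Some vertex of the set is adjacent in $G^*$ to all but at most $2m/k$ of
the others.
\end{itemize}
The second observation bounds the number of such sets, and the first turns the
expected number of cliques into a geometric series in $m$
(Theorem~\ref{thm:insert}). Deletions need no second calculation, since they
only lower the maximum degree. For the lower bound we replace Janson's
inequalities by a union bound over maximal cliques. That device is borrowed
from the analysis of greedy colouring by Krivelevich and Vu \cite{KV}; see also
\cite{GM}. All proofs are given in full.

Theorem~3.10 of \cite{KTW} cannot be proved exactly as printed, because it
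fails when the degrees are of order $\ln n$ and $p$ is large. Let
$s\ge13\ln n/n$ be the density parameter of Assumption-A in
Section~\ref{sec:main}. Under that assumption, Theorem~\ref{thm:main} and
Appendix~\ref{app} give the following for constant $p$.
\begin{itemize}
\item If $(1-p)^2sn\ge(1+\eps)\ln n$, both halves hold as printed. This covers
every $p<1-1/\sqrt{13}\approx0.72$, and every $p<1$ when $sn/\ln n\to\infty$.
\item The good-edge half is false in general. On the circle with $sn=13\ln n$,
$q=0$ and $1-1/\sqrt{13}<p<1$, with high probability some good edge lies in no
triangle.
\item The bad-edge half holds for every $p<1$ if its constants may depend on
$p$. No one choice of constants works for all $p$.
\end{itemize}
We also obtain the insertion-only results, Theorems~3.2 and~3.7 of \cite{KTW},
with no additional hypothesis. Finally, our upper bound applies to a larger
class of edges than the bad ones. This improves the factor in the metric
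recovery application from $3$ to $2$ (Theorem~\ref{thm:metric}).

\section{Preliminaries}

Let $(X,d)$ be a compact geodesic metric space, and write $B_t(x)$ for the
closed ball of radius $t$ about $x$.

\begin{definition}[Doubling measure]
A Borel probability measure $\mu$ on $X$ is \emph{$L$-doubling} if
$0<\mu(B_{2t}(x))\le L\,\mu(B_t(x))$ for all $x\in X$ and $t>0$.
\end{definition}

\paragraph{The model.}
Fix such a measure, and let $V$ consist of $n$ independent samples from it. The
graph $G^*$ joins two vertices when their distance is at most $r=r(n)$. To form
$\Ghat$, delete each edge of $G^*$ with probability $p$ and insert each
non-edge of $G^*$ with probability $q$, all independently. We write
\[
\theta=1-p\qquad\text{and}\qquad G^-=G^*\cap\Ghat,
\]
so $G^-$ is the graph of surviving geometric edges. ``With high probability''
(w.h.p.) means with probability tending to $1$ as $n\to\infty$.

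\begin{definition}[Edge clique number]
For an edge $uv$ of a graph $G$, let $\omega_{u,v}(G)$ be the maximum number of
vertices in a clique of $G$ that contains $u$ and $v$.
\end{definition}

\begin{definition}[Good, bad and far edges]
Two distinct vertices form a \emph{far pair} of a graph if they are
non-adjacent and have no common neighbour. An edge $uv$ of $\Ghat$ is
\begin{itemize}
\item \emph{good} if $d(u,v)\le r$;
\item \emph{bad} if $d(x,y)>r$ for all $x\in N_{G^*}(u)$ and $y\in N_{G^*}(v)$;
\item \emph{far} if $\{u,v\}$ is a far pair of $G^*$.
\end{itemize}
\end{definition}

Good and bad edges are as in \cite{KTW}, and far edges are called
``really-bad'' in \cite{PSTW}. Every bad edge is far. Indeed, if $u$ and $v$
are adjacent in $G^*$ then $(x,y)=(v,u)$ violates the definition of a bad edge,
and if they have a common neighbour $w$ then $(x,y)=(w,w)$ does. By the
triangle inequality, every edge of length more than $3r$ is bad.

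For a binomial random variable $Z$ and any $\lambda>0$, the inequality
$1+x\le e^x$ gives
\begin{equation}\label{eq:mgf}
\EE\,\lambda^Z\le e^{(\lambda-1)\EE Z}.
\end{equation}
Together with Markov's inequality, this is the only tail estimate needed for
the main theorem.

\paragraph{Organization.}
Section~\ref{sec:main} treats insertions, then deletions, then both together.
Section~\ref{sec:metric} contains the application to metric recovery. The
counterexamples are in Appendix~\ref{app}, which the proofs do not use.

\section{The two bounds on the edge clique number}\label{sec:main}

We work under the standing hypothesis of \cite{KTW}.

\begin{description}
\item[\textsf{Assumption-A.}] There are $s=s(n)\ge 13\ln n/n$ and a constant
$\rho$ such that every $x\in X$ satisfies
\[
\textsf{(Density)}\quad \mu(B_{r/2}(x))\ge s,
\qquad\qquad
\textsf{(Regularity)}\quad \mu(B_{r/2}(x))\le\rho s .
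\]
\end{description}
Note that $L\ge1$, $\rho\ge1$ and $s\le1$.

\subsection{Insertions only}

The following theorem concerns an arbitrary deterministic graph.

\begin{theorem}\label{thm:insert}
Let $H$ be a graph on $n$ vertices with maximum degree at most $\Delta$, where
$\Delta>0$. Let $k\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:insert}
q\,n^{4/k}\le\frac1{2e}\min\Bigl\{1,\frac k\Delta\Bigr\}.
\end{equation}
Insert the non-edges of $H$ independently, each with probability at most $q$.
Then, with probability at least $1-1/n$, no clique on $k+1$ vertices in the
resulting graph contains a far pair of $H$.
\end{theorem}

\begin{proof}
Replacing $\Delta$ by $\max\{\Delta,k\}$ does not change \eqref{eq:insert}, so
assume $\Delta\ge k$. Let $S$ be a set of $k+1$ vertices that contains a far
pair $\{u,v\}$ and spans exactly $m$ non-edges of $H$. It becomes a clique with
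probability at most $q^m$. The pair $uv$ is a non-edge, and each of the other
$k-1$ vertices of $S$ is non-adjacent to $u$ or to $v$. Hence $m\ge k$.

We count the sets $S$ with a given $m$. By averaging, some $w\in S$ has at most
$2m/k$ non-neighbours in $S\setminus\{w\}$. There are $n$ choices for $w$.
There are at most $n^{2m/k}$ choices for these non-neighbours, since they can
be listed in a sequence of length $\lfloor 2m/k\rfloor$ padded with copies of
$w$. The rest of $S$ is a set of at most $k$ neighbours of $w$, and the number
of these is
\[
\sum_{i\le k}\binom{\deg w}{i}
\le\Bigl(\frac\Delta k\Bigr)^k\Bigl(1+\frac k\Delta\Bigr)^{\deg w}
\le\Bigl(\frac{e\Delta}k\Bigr)^k .
\]
Since $m\ge k$, the number of sets $S$ is at most
$n^{1+2m/k}(e\Delta/k)^k\le(n^{3/k}e\Delta/k)^m$. By \eqref{eq:insert}, the
probability that some $S$ becomes a clique is therefore at most
\[
\sum_{m\ge k}\Bigl(q\,n^{3/k}\,\frac{e\Delta}k\Bigr)^m
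\le\sum_{m\ge k}\Bigl(\frac{n^{-1/k}}2\Bigr)^m\le\frac1n . \qedhere
\]
\end{proof}

\subsection{Deletions only}

We first need a clique in an Erd\H{o}s--R\'enyi graph, with a very small
failure probability. The next proof is the greedy colouring argument of
\cite{KV}, applied to the complement.

\begin{lemma}\label{lem:greedy}
Let $\theta\in(0,1)$, let $j\ge1$ and $N\ge2j$ be integers, and put
$t=\lfloor N/(2j)\rfloor$. Then
\[
\PP\bigl[G(N,\theta)\text{ has no clique on $j$ vertices}\bigr]
\le\bigl(N^je^{-\theta^jN/2}\bigr)^t .
\]
\end{lemma}

\begin{proof}
Suppose there is no such clique. Remove a maximal clique $Q_1$, then a maximal
clique $Q_2$ of what remains, and so on up to $Q_t$. Each $Q_i$ has fewer than
$j$ vertices, so at least $N/2$ vertices are left. By maximality, no leftover
vertex is joined to all of any $Q_i$.

There are at most $N^{jt}$ possible sequences $Q_1,\dots,Q_t$. For a fixed
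sequence, the last condition consists of at least $tN/2$ events that depend on
disjoint sets of edges. Each has probability at most
$1-\theta^j\le e^{-\theta^j}$, and the union bound finishes the proof.
\end{proof}

As in \cite{PSTW,KTW}, we look for common neighbours of $u$ and $v$ in a ball
about their midpoint.

\begin{theorem}\label{thm:delete}
Assume \textsf{(Density)}. Fix $p,\gamma\in(0,1)$ and $\eps>0$, and suppose that
\begin{equation}\label{eq:survive}
(1-p)^2sn\ge(1+\eps)\ln n .
\end{equation}
Then w.h.p., for every edge $uv$ of $G^*$, the common neighbours of $u$ and $v$
in $G^-$ include a clique of $G^-$ on
$\lfloor\gamma\log_{1/(1-p)}(sn)\rfloor$ vertices.
\end{theorem}

\begin{proof}
Fix $b$ with $\theta^2/(1+\eps)<b<\theta^2$. Then fix $\delta\in(0,1)$ so small
that $(1-\delta)\theta^2-\delta\ln(1/\delta)\ge b$. Condition on the position
of a vertex $u$, and set
\[
M=n\max\{s,\ \mu(B_r(u))/L^2\},\qquad\text{so that } sn\le M\le n .
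\]
Condition also on the position of a vertex $v$ with $d(u,v)\le r$. Let $z$ be a
midpoint of $u$ and $v$, and let $B=B_{r/2}(z)$. This ball contains $u$ and $v$
and has diameter at most $r$. Since $B_r(u)\subseteq B_{2r}(z)$, doubling and
\textsf{(Density)} give $n\mu(B)\ge M$.

Let $W$ be the set of other vertices that lie in $B$ and are joined in $G^-$ to
both $u$ and $v$. Then $|W|$ is binomial with mean
$(n-2)\theta^2\mu(B)\ge\theta^2M-2$. By \eqref{eq:mgf},
\begin{equation}\label{eq:W}
\PP\bigl[|W|\le\delta M\bigr]\le\delta^{-\delta M}\,\EE\,\delta^{|W|}\le e^{2-bM}.
\end{equation}
Given all positions and all edges at $u$ and $v$, the graph $G^-[W]$ is
distributed as $G(|W|,\theta)$. If $|W|>\delta M$, apply Lemma~\ref{lem:greedy}
to $N=\lceil\delta M\rceil$ of its vertices, with
$j=\lfloor\gamma\log_{1/\theta}M\rfloor$. Here
\[
\theta^jN\ge\delta M^{1-\gamma},\qquad j\ln N=O(\ln^2M),\qquad t=\Omega(M/\ln M).
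\]
So the lemma gives failure probability $\exp(-\Omega(M^{2-\gamma}/\ln M))$,
which is at most $e^{-bM}$ for large $n$. Altogether, the pair $uv$ lacks the
required clique with probability at most $9e^{-bM}$.

Given the position of $u$, the expected number of vertices $v$ within distance
$r$ is at most $L^2M$. Hence some pair at $u$ fails with probability at most
$9L^2Me^{-bM}$. This is $o(1/n)$ uniformly in the position of $u$, because
$M\ge(1+\eps)\theta^{-2}\ln n$ and $b(1+\eps)\theta^{-2}>1$. Now sum over $u$.
\end{proof}

\paragraph{Remark (no deletions).}
If $p=0$, then $W\cup\{u,v\}$ is itself a clique, and \eqref{eq:W} holds with
$\delta=1/4$ and $b=2/5$. Its right side is then at most $e^2n^{-5}$. Summing
over pairs shows that, under \textsf{(Density)}, w.h.p.\ every good edge has
$\omega_{u,v}(\Ghat)\ge sn/4$. This is Theorem~3.2 of \cite{KTW}.

\subsection{Insertions and deletions together}

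\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumption-A holds, and put
\[
c_1=e^{-10},\qquad c_2=\frac1{16eL\rho},\qquad c_3=8 .
\]
\begin{enumerate}
\item Fix $p,\gamma\in(0,1)$ and $\eps>0$, and suppose that \eqref{eq:survive}
holds. Then for any $q$, w.h.p.\ every good edge $uv$ satisfies
$\omega_{u,v}(\Ghat)\ge\gamma\log_{1/(1-p)}(sn)$.
\item Let $p\in[0,1)$ and $K\ge2$, both possibly depending on $n$, and suppose
that
\begin{equation}\label{eq:q}
q\le\min\Bigl\{c_1,\ \ c_2\,n^{-c_3/K}\,\frac{K}{\max\{(1-p)sn,\ \ln n\}}\Bigr\}.
\end{equation}
Then with probability at least $1-2/n$, every far edge $uv$, and hence every
bad edge, satisfies $\omega_{u,v}(\Ghat)<K$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, add $u$ and $v$ to the clique given by Theorem~\ref{thm:delete}.

For part 2, put $a=\max\{\theta sn,\ln n\}$ and $\Delta=4L\rho a$. Given the
position $x$ of a vertex, its degree $Z$ in $G^-$ is binomial, with mean at
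most $\theta n\mu(B_r(x))\le\theta L\rho sn\le\Delta/4$. By \eqref{eq:mgf},
\[
\PP[Z>\Delta]\le e^{-\Delta+(e-1)\Delta/4}\le e^{-\Delta/2}\le n^{-2}.
\]
So $G^-$ has maximum degree at most $\Delta$ with probability at least $1-1/n$.
Condition on positions and deletions for which this holds. Then $\Ghat$ arises
from $G^-$ by inserting non-edges independently, each with probability $q$ or
$0$. Moreover, every far pair of $G^*$ is a far pair of $G^-$.

An edge with $\omega_{u,v}(\Ghat)\ge K$ lies in a clique on exactly $k+1$
vertices, where $k=\lceil K\rceil-1\ge K/2$. By Theorem~\ref{thm:insert} with
$H=G^-$, it remains only to check \eqref{eq:insert}. From \eqref{eq:q},
\[
q\,n^{4/k}\le q\,n^{8/K}\le\frac{c_2K}{a}\le\frac{k}{2e\Delta}.
\]
If $K\le a$, this also gives $qn^{4/k}\le c_2<1/(2e)$. If $K>a$, then $K>\ln n$
and $qn^{4/k}\le c_1e^8<1/(2e)$.
\end{proof}

\paragraph{Remark (deducing the original statement).}
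Theorem~3.10 of \cite{KTW} assumes Assumption-A, a constant $p\in(0,1)$ and
$K\to\infty$. Its first half is part 1 with $\gamma=2/3$ and without
\eqref{eq:survive}. Its second half says that w.h.p.\ all bad edges have
$\omega_{u,v}(\Ghat)<K$ provided that
\begin{equation}\label{eq:orig}
q\le\min\Bigl\{c_1',\ \ c_2'\,n^{-c_3'/K}\,\frac{K}{sn\sqrt{1-p}}\Bigr\},
\end{equation}
for positive constants $c_i'$ depending on $L$, $\rho$ and the Besicovitch
constant of $X$. Theorem~3.7 of \cite{KTW} is the same assertion for $p=0$.
\begin{itemize}
\item Suppose that $sn\sqrt{1-p}\ge\ln n$. Then the denominator in \eqref{eq:q}
is at most $sn\sqrt{1-p}$, so \eqref{eq:orig} with $c_i'=c_i$ implies
\eqref{eq:q}. This applies whenever \eqref{eq:survive} holds, and also for
every $p\in[0,168/169]$.
\item For every $p<1$, the denominator in \eqref{eq:q} is at most $sn$. So
\eqref{eq:orig} implies \eqref{eq:q} if we take $c_1'=c_1$,
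$c_2'=c_2\sqrt{1-p}$ and $c_3'=c_3$. Proposition~\ref{prop:bad} shows that some
dependence on $p$ is unavoidable in \eqref{eq:orig}.
\end{itemize}
Proposition~\ref{prop:good} shows that \eqref{eq:survive} cannot be dropped
from the first half, or from its deletion-only case, Theorem~3.9 of \cite{KTW}.
The proof there finds a clique in the midpoint ball, but does not ensure that
its vertices are still joined to $u$ and $v$ after the deletions.

\section{Recovering the shortest-path metric}\label{sec:metric}

The clique filter of \cite{KTW} with threshold $\tau$ keeps exactly those edges
$uv$ of $\Ghat$ with $\omega_{u,v}(\Ghat)\ge\tau$. Call the resulting graph
$G_\tau$. We write $d_G$ for the shortest-path metric of a graph $G$, with
value $\infty$ between different components.

\begin{theorem}\label{thm:metric}
Suppose that Assumption-A holds, that $\tau\ge2$, and that $q$ satisfies
\eqref{eq:q} with $K=\tau$. Suppose also that either
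\begin{itemize}
\item $p=0$ and $\tau\le sn/4$; or
\item $p,\gamma\in(0,1)$ and $\eps>0$ are fixed, \eqref{eq:survive} holds, and
$\tau\le\gamma\log_{1/(1-p)}(sn)$.
\end{itemize}
Then w.h.p.\ $\frac12d_{G^*}\le d_{G_\tau}\le2d_{G^*}$.
\end{theorem}

\begin{proof}
Each of the following statements holds w.h.p. By part 2 of
Theorem~\ref{thm:main}, the filter removes all far edges. So the ends of any
edge of $G_\tau$ are at distance at most $2$ in $G^*$, which gives
$d_{G^*}\le2d_{G_\tau}$. By part 1, or by the remark after
Theorem~\ref{thm:delete} when $p=0$, the filter keeps every edge of $G^-$.
Finally $d_{G^-}\le2d_{G^*}$. This is trivial for $p=0$, and otherwise
Theorem~\ref{thm:delete} gives the ends of each edge of $G^*$ a common
neighbour in $G^-$. Hence $d_{G_\tau}\le d_{G^-}\le2d_{G^*}$.
\end{proof}

\paragraph{Remark.}
Theorem~4.3 of \cite{KTW} has the factor $3$ because it only guarantees the
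removal of bad edges. The factor $2$ matches that of the Jaccard-index filter
of \cite{PSTW}, which is cheaper to compute.

\begin{thebibliography}{9}

\bibitem{BFP}
P.~Bennett, A.~Frieze and W.~Pegden.
The intersection of a random geometric graph with an Erd\H{o}s--R\'enyi graph.
arXiv:2411.04349, 2024.

\bibitem{BFKM}
T.~Bohman, A.~Frieze, M.~Krivelevich and R.~Martin.
Adding random edges to dense graphs.
\emph{Random Structures \& Algorithms} 24 (2004), 105--117.

\bibitem{DHK}
B.~DeMarco, A.~Hamm and J.~Kahn.
On the triangle space of a random graph.
arXiv:1207.6717, 2012.

\bibitem{GM}
G.~R.~Grimmett and C.~J.~H.~McDiarmid.
On colouring random graphs.
\emph{Math. Proc. Cambridge Philos. Soc.} 77 (1975), 313--324.

\bibitem{KTW}
M.~Kahle, M.~Tian and Y.~Wang.
Local cliques in ER-perturbed random geometric graphs.
arXiv:1810.08383, 2018. Conference version in \emph{ISAAC 2019},
LIPIcs 149, 29:1--29:22.

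\bibitem{KTW2}
M.~Kahle, M.~Tian and Y.~Wang.
On the clique number of noisy random geometric graphs.
\emph{Random Structures \& Algorithms} 63 (2023), 242--279. arXiv:2208.10558.

\bibitem{KV}
M.~Krivelevich and V.~H.~Vu.
Approximating the independence number and the chromatic number in expected
polynomial time.
\emph{J. Comb. Optim.} 6 (2002), 143--155.

\bibitem{PSTW}
S.~Parthasarathy, D.~Sivakoff, M.~Tian and Y.~Wang.
A quest to unravel the metric structure behind perturbed networks.
In \emph{SoCG 2017}. arXiv:1703.05475.

\bibitem{Penrose}
M.~Penrose.
\emph{Random Geometric Graphs}.
Oxford University Press, 2003.

\end{thebibliography}

\appendix

\section{Why the original statement needs correcting}\label{app}

In both examples $X$ is the circle of circumference $1$, the measure $\mu$ is
uniform, and $r=s=C\ln n/n$ for a constant $C\ge13$. Assumption-A then holds
with $L=2$ and $\rho=1$.

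\subsection{Good edges}

The following shows that the constant in \eqref{eq:survive} is best possible.
The proof is the usual second moment argument for edges in no triangle; see
\cite{DHK} for the Erd\H{o}s--R\'enyi case.

\begin{proposition}\label{prop:good}
Let $q=0$, and fix $p\in(0,1)$ with $C(1-p)^2<1$. Then w.h.p.\ some good edge
has $\omega_{u,v}(\Ghat)=2$.
\end{proposition}

\begin{proof}
Take $\lfloor1/(3r)\rfloor$ disjoint arcs of length $3r$. Identify each with
$[0,3r)$, and mark in it the intervals $I=[r,r+1/n]$ and $J=[2r-1/n,2r]$. Let
$A_i$ be the event that the two intervals of the $i$th arc contain exactly one
vertex each, and that these two vertices form an edge of $\Ghat$ lying in no
triangle. Such an edge is good.

Given two vertices at $x\in I$ and $y\in J$, say that a third vertex
\emph{spoils} them if it falls in $I\cup J$ or is joined to both. A spoiling
vertex must lie in $[y-r,x+r]$, which is inside the arc and has length at most
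$r+2/n$. So it spoils them with probability $f=f(x,y)\le\theta^2r+4/n$. Since
$nf^2=o(1)$,
\[
\PP[A_i]=n(n-1)\,\theta\int_{I\times J}(1-f)^{n-2}\,dx\,dy
=\Omega\bigl(n^{-C\theta^2}\bigr).
\]
A vertex can only spoil a pair in its own arc. Hence, for $i\ne i'$ and with
$f'=f(x',y')$,
\begin{align*}
\PP[A_i\cap A_{i'}]
&=n(n-1)(n-2)(n-3)\,\theta^2\int_{(I\times J)^2}(1-f-f')^{n-4}\,dx\,dy\,dx'\,dy'\\
&\le(1+o(1))\,\PP[A_i]\,\PP[A_{i'}],
\end{align*}
because $1-f-f'\le(1-f)(1-f')$ and $f,f'=o(1)$ uniformly. The number $Y$ of
events $A_i$ that occur therefore satisfies
$\EE Y=\Omega(n^{1-C\theta^2}/\ln n)\to\infty$ and
$\operatorname{Var}Y\le\EE Y+o((\EE Y)^2)$. By Chebyshev's inequality, $Y>0$
w.h.p.
\end{proof}

\subsection{Bad edges}

\begin{proposition}\label{prop:bad}
Let $C=13$. For any $c_1',c_2',c_3'>0$ there are constants $p,q\in(0,1)$ and a
sequence $K\to\infty$ satisfying \eqref{eq:orig} such that w.h.p.\ some bad
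edge has $\omega_{u,v}(\Ghat)\ge K$.
\end{proposition}

\begin{proof}
Put $q=\min\{c_1',1/2\}$ and $K=\frac14\log_{1/q}n$. Then
\[
n^{-c_3'/K}\,\frac K{sn}=\frac{q^{4c_3'}}{52\ln(1/q)}
\]
is a positive constant, so \eqref{eq:orig} holds for a constant $p$ close
enough to $1$.

Consider the first $N=\lceil n^{1/3}\rceil$ vertices. Since $6rN^2\to0$,
w.h.p.\ they are pairwise more than $3r$ apart. Given such positions, they span
a copy of $G(N,q)$ in $\Ghat$, all of whose edges are bad. For
$j=\lceil K\rceil$ we have $q^jN\ge q\,n^{1/12}$ and $j\ln N=O(\ln^2n)$. By
Lemma~\ref{lem:greedy}, this graph w.h.p.\ contains a clique on $j$ vertices.
\end{proof}

\end{document}
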